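# Competing with the Best Adaptive Test Using Two Fused Estimates: Confidence Regions for Monotone Single-Index Question Banks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Computerized Adaptive Testing (CAT), a proficiency estimate serves as the query that retrieves the next question. We ask how close a test can come to the best adaptive test by changing only its queries and its estimation step. We consider arbitrary banks of $N$ questions on $d$ abilities, where each question's chance of a correct answer lies between two known monotone functions of one linear combination of the abilities. This allows unknown, even adversarial, guessing and slipping within known bounds. Accuracy is the *width* of a confidence region, defined as the $d$-th root of its relative volume.

Our query consists of two estimates: an average of plausible proficiencies and its mirror image. Suppose some test of length $L$ attains width $\varepsilon$ for every student. If questions can be reused, our test attains width $O(\varepsilon\sqrt{\min\{d,\log 8N\}})$ with length $L$ times logarithmic factors, without knowing $L$ or $\varepsilon$. If the response curves are known and the bank stays adequate as questions are removed, a second test, given $\varepsilon$, attains the same order of width with constant confidence. It uses $O(L\log\log(1/\varepsilon))$ distinct questions, a ratio free of the dimension. For selectors that see only the predictions of a few estimates, we prove that the exponent $1/2$ in the width loss is optimal. We also show that our query needs its averaging step, and that the analogous guarantee for mean squared error is false.

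**KEYWORDS:** computerized adaptive testing, question retrieval, multidimensional item response theory, competitive analysis

## 1 INTRODUCTION

An adaptive test alternates between two components. A **Cognitive Diagnosis Model (CDM)** turns the responses into an estimate of the student's proficiency $\theta_0$, and a **selection algorithm** uses that estimate to retrieve a question. The aim is to measure $\theta_0$ with few questions.

Zhuang et al. [22] argued that the query is the weak point of this loop. Many proficiencies explain the same responses, especially when students guess and slip. Their Robust Adaptive Testing (RAT) framework therefore generates several accurate but diverse estimates and averages them. In their experiments, this makes simple selection rules competitive with trained ones. Their theory, however, gives the fused estimate the same limiting variance as maximum likelihood, and does not address test length. This leaves the main question open: *can a few fused estimates and a fixed retrieval rule compete with the best test that could be designed for the bank?*

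A natural rule retrieves the question on which two estimates disagree most. It can fail in two opposite ways.

- **Example 1 (too diverse).** Two random points of a high-dimensional ball lie near its boundary. A question can separate them perfectly while cutting off an exponentially small part of the ball.
- **Example 2 (too similar).** Two estimates very close to the center may be separated by no question, even when many questions are useful.

We show that averaging $k=O(\nu)$ draws, where $\nu=\min\{d,\log 8N\}$, avoids both failures on every monotone single-index bank (Section 3.1). Suppose that some test of length $L$ has width $\varepsilon$ and covers every student with probability at least $1/2$. Write $\ell=\log(e/\varepsilon)$. We prove the following.

1. **Unknown guessing and slipping, with reuse (Theorem 1).** We attain width $O(\varepsilon\sqrt\nu)$ and confidence $1-\delta$ in $O(L\log(2\ell)\log(2d\ell/\delta))$ steps, for all such pairs $(L,\varepsilon)$ at once. Our test tolerates exactly the same response behavior as the competing test.
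2. **Known curves, without reuse (Theorem 2).** Given $\varepsilon$, we attain width $O(\varepsilon\sqrt\nu)$ and confidence $4/5$ with $O(L\log(2\ell))$ distinct questions. Here $(L,\varepsilon)$ must remain attainable when that many questions are deleted.
3. **Limits (Section 6).** In the retrieval model of Section 6.1, a width loss of $\nu^{1/2-o(1)}$ is unavoidable on some large banks, even with $d^{o(1)}$ estimates and polynomially many questions.

The upper bounds are finite-sample. They need no prior, no smoothness, and no bound on discrimination or difficulty. Their constants are universal but large, so they describe scaling and do not give settings for a 20-question test.

## 2 BACKGROUND AND RELATED WORKS

### 2.1 Cognitive Diagnosis Model

In multidimensional Item Response Theory (IRT), question $q$ is answered correctly with probability $F_q(a_q\cdot\theta)$ for an increasing curve $F_q$. Logistic and normal ogive models have this form, with or without guessing and slipping parameters. A standard measure of multidimensional precision is the volume of the confidence region, which underlies D-optimal selection [20]. We adopt this measure. Neural CDMs and questions with several alternative solutions are generally not of this form, and we do not treat them.

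### 2.2 Selection Algorithms

Consistency and asymptotic optimality of information-based selection are known for one ability [5] and for several abilities [15, 16]. These results fix the dimension, assume a correct response model, and let the test length tend to infinity.

Finite-sample comparisons with the best policy come from active learning. For $n$ hypotheses, greedy splitting loses a factor $O(\log n)$ without noise [7]. The guarantee for greedy information maximization also depends on a noise parameter [6]. A grid on $d$ abilities has $\log n$ of order at least $d$.

Two works are closest to ours. Zhou, Price and Nguyen [21] treat arbitrary bounded pools in well-specified logistic regression. They use $d^2\,\mathrm{poly}(L)$ labels, up to logarithms, to match the optimal prediction error within a constant. Their accuracy criterion differs from ours, so neither result implies the other. Canal et al. [4] use a volume criterion. They assume known logistic noise and the freedom to ask any hyperplane. Their bound has a term of order $d^2$ and is shown to be optimal in the noiseless limit, while fixed pools are handled heuristically.

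To our knowledge, no earlier result compares confidence volume with that of the optimal test on arbitrary banks without a polynomial factor in $d$ in the length.

## 3 PRELIMINARIES

Throughout, $C$ denotes a universal constant whose value may change, and $\mathrm{kl}$ denotes the Bernoulli Kullback–Leibler divergence.

### 3.1 Task Formalization

The proficiency $\theta_0$ lies in a known convex body $\Theta\subset\mathbb R^d$. The **width** of a region $K$ is $(\operatorname{vol}K/\operatorname{vol}\Theta)^{1/d}$. Except in the lower bounds, we rescale so that $\operatorname{vol}\Theta=1$.

**(1) Responses.** The bank $Q$ has $N\le\infty$ questions. Question $q$ has a vector $a_q\ne0$ and nondecreasing functions $\underline f_q\le\overline f_q$ from $\mathbb R$ to $[0,1]$. Whenever $q$ is asked, the probability of a correct answer, conditional on the entire past, lies in

$$P_q(\theta_0)=\big[\,\underline f_q(a_q\cdot\theta_0),\ \overline f_q(a_q\cdot\theta_0)\,\big].$$

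A *student* is a proficiency together with any behavior that obeys this constraint. For example, take $\underline f_q=0.95F_q$ and $\overline f_q=F_q+0.25(1-F_q)$. This allows guessing at any rate up to 25% and slipping at any rate up to 5%, with rates that vary by question and by history. The bank is **calibrated** if $\underline f_q=\overline f_q$ for all $q$.

**(2) Question selection.** Let $A(p)=\arcsin\sqrt p$. The disagreement of two estimates $x,y\in\mathbb R^d$ on $q$ is

$$\mathcal I_q(x,y)=\min\{|A(p)-A(p')|:\ p\in P_q(x),\ p'\in P_q(y)\}.$$

The call $\mathrm{Retrieve}(x,y)$ returns any question whose disagreement is at least half the supremum over the bank, together with that question's parameters. On a calibrated bank, $\mathcal I_q$ ranks questions by the Hellinger distance between the two predictions. Apart from knowing $N$, our tests access the bank only through this call.

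**(3) Benchmark.** For $L\ge1$ and $0<\varepsilon\le1$, the pair $(L,\varepsilon)$ is **attainable** if some test

- asks at most $L$ questions,
- outputs a region of width at most $\varepsilon$, and
- covers $\theta_0$ with probability at least $1/2$ for every student.

That test may be adaptive and randomized, know the whole bank, repeat questions, and use unlimited computation.

### 3.2 Analysis of the Problem

Distinguishing two proficiencies in $L$ questions only implies that some question carries information of order $1/L$. Halving the width takes $d$ bits, so this argument loses a factor $d$. We need to retrieve a question that carries information of order $d/L$, and that is informative near the center of the current region.

We use two published facts about log-concave distributions. Fix $\kappa=1/50$.

**Fact 1** ([10]; [18, Section 5]). A log-concave real variable $u$ with mean 0 and variance 1 has density at most 1, and satisfies $\Pr(u\ge0)\ge1/e$ and $\Pr(|u|>t)\le e^{1-t}$.

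Integrating these bounds gives

$$\Pr(u>\kappa)\ge\tfrac13,\qquad \mathbb E|u|\ge\tfrac14,\qquad \mathbb E\big[u^2e^{|u|/2}\big]\le16e<44. \tag{1}$$

Since $e^z\le1+z+z^2e^{|z|}/2$, it follows that

$$\mathbb Ee^{\lambda u}\le e^{22\lambda^2}\qquad(|\lambda|\le1/2). \tag{2}$$

**Fact 2** ([3]). If $k$ independent vectors in $\mathbb R^d$ have densities bounded by $M$, their sum has density at most $(e/k)^{d/2}M$. Their average therefore has density at most $(ek)^{d/2}M$.

For probabilities $p_-<p_+$, write

$$\bar p=\frac{p_-+p_+}2,\qquad \Delta=\frac{p_+-p_-}2,\qquad V=\bar p(1-\bar p),\qquad g(p_-,p_+)=\frac{\Delta^2}V.$$

Set $g=0$ if $p_+\le p_-$. Note that $\Delta\le\min\{\bar p,1-\bar p\}\le2V$.

**Lemma 1.** *Let $\phi=A(p_+)-A(p_-)>0$. Then $\phi^2/5\le g\le\min\{1,\phi^2\}$. Moreover, $\mathrm{kl}(p\|\bar p)\le g$ for $p\in[p_-,p_+]$, and $\mathrm{kl}(\bar p\|p_\pm)\ge g/4$.*

*Proof.* Put $\psi=A(p_+)+A(p_-)\in[\phi,\pi-\phi]$. Then $2\Delta=\sin\psi\sin\phi$ and $2\bar p=1-\cos\psi\cos\phi$, so

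$$g=\frac{\sin^2\psi\,\sin^2\phi}{\sin^2\psi+\cos^2\psi\,\sin^2\phi}.$$

As $\sin\psi\ge\sin\phi$, this lies between $\frac12\sin^2\phi\ge\phi^2/5$ and $\sin^2\phi$.

The second claim follows from $\mathrm{kl}(p\|\bar p)\le(p-\bar p)^2/V$. For the third, $\mathrm{kl}(\bar p\|p_+)=\int_{\bar p}^{p_+}\frac{t-\bar p}{t(1-t)}\,dt$, and $t(1-t)\le2V$ on this interval. The case of $p_-$ is symmetric. □

## 4 PROPOSED APPROACH

We describe the plausible proficiencies by a log-concave density $w$ on $\Theta$. Let $\mu$ be its mean, and let $H(w)=-\log\sup w$. If $w$ is uniform on $K$, then $H(w)=\log\operatorname{vol}K$. Set

$$k=\big\lceil\kappa^{-2}\min\{4d,\ 88\log(8N)\}\big\rceil=O(\nu).$$

A **fused retrieval** draws $\theta_1,\dots,\theta_k$ independently from $w$ and computes

$$x=\frac1k\sum_{i=1}^k\theta_i,\qquad q=\mathrm{Retrieve}(x,\ 2\mu-x). \tag{3}$$

Let $\sigma_q$ be the standard deviation of $a_q\cdot\theta$ under $w$, and define

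$$u_q(\theta)=\frac{a_q\cdot(\theta-\mu)}{\sigma_q},\qquad p_-=\overline f_q(a_q\cdot\mu-\kappa\sigma_q),\qquad p_+=\underline f_q(a_q\cdot\mu+\kappa\sigma_q).$$

Linear images of log-concave laws are log-concave, so Fact 1 applies to $u_q$. A student with $u_q(\theta_0)\ge\kappa$ succeeds with probability at least $p_+$. One with $u_q(\theta_0)\le-\kappa$ succeeds with probability at most $p_-$. We call $g_w(q)=g(p_-,p_+)$ the **central information** of $q$.

### 4.1 Motivation: Accuracy and Diversity

If a good test exists, then only a small set of queries can fail to produce disagreement.

**Lemma 2.** *Let $(L,\varepsilon)$ be attainable, let $\mu\in\mathbb R^d$ and $r\ge0$, and put*

$$U=\{\theta\in\Theta:\ \mathcal I_q(\theta,2\mu-\theta)\le r\text{ for all }q\in Q\}.$$

*Then $\operatorname{vol}U\le4\varepsilon^de^{2Lr^2}$.*

*Proof.* With $t=|a_q\cdot(\theta-\mu)|$, monotonicity gives

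$$\mathcal I_q(\theta,2\mu-\theta)=\Big(A\big(\underline f_q(a_q\cdot\mu+t)\big)-A\big(\overline f_q(a_q\cdot\mu-t)\big)\Big)_+. \tag{4}$$

This is nondecreasing in $t$, so $U$ is convex. Assume that it has positive volume.

For $\theta,\theta'\in U$, apply (4) to whichever has the larger $t$. This gives

$$A\big(\underline f_q(a_q\cdot\theta)\big)-A\big(\overline f_q(a_q\cdot\theta')\big)\le r.$$

Let $\alpha_q=\inf_{\theta'\in U}\overline f_q(a_q\cdot\theta')$. Consider the student $\theta\in U$ who answers $q$ correctly with probability $\max\{\alpha_q,\underline f_q(a_q\cdot\theta)\}$. This probability lies in $P_q(\theta)$. As $\theta$ ranges over $U$, it stays in an interval of length at most $r$ on the $A$ scale. By Lemma 1, there is a reference probability for $q$, not depending on $\theta$, from which its divergence is at most $r^2$.

Draw $\theta$ uniformly from $U$ and run the benchmark test. Compare this with the experiment in which all answers follow the reference probabilities. By the chain rule, the divergence between the two joint laws is at most $Lr^2$. The coverage probability is at least $1/2$ in the first experiment. It is at most $\varepsilon^d/\operatorname{vol}U$ in the second, where the region is independent of $\theta$. Data processing and the inequality $\mathrm{kl}(p\|p')\ge p\log(1/p')-\log2$ yield

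$$Lr^2\ge\tfrac12\log(\operatorname{vol}U/\varepsilon^d)-\log2.\qquad\square$$

Define

$$B=B(\varepsilon)=\log16+d\log\big(\varepsilon\sqrt{ek}\big).$$

**Lemma 3 (Retrieval).** *If $(L,\varepsilon)$ is attainable, then with probability at least $1/2$ a fused retrieval returns a question with*

$$g_w(q)\ge\frac{H(w)-B}{40L}.$$

*Proof.* Write $H=H(w)$ and assume $H>B$.

*Accuracy.* We claim that, with probability at least $3/4$, $|u_q(x)|\le\kappa$ for every question in the bank. By (2) with $\lambda=\kappa/44$ and a union bound, the failure probability is at most $2Ne^{-k\kappa^2/88}$. Also, if $\Sigma$ is the covariance of $w$, then

$$\sup_q u_q(x)^2\le(x-\mu)^\top\Sigma^{-1}(x-\mu).$$

The right side has mean $d/k$, so the failure probability is also at most $d/(k\kappa^2)$. By the choice of $k$, one of these two bounds is at most $1/4$.

*Diversity.* Take $r^2=(H-B)/(2L)$ in Lemma 2. By Fact 2,

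$$\Pr(x\in U)\le(ek)^{d/2}e^{-H}\cdot4\varepsilon^de^{H-B}=\tfrac14.$$

So with probability at least $1/2$, the accuracy event holds and $x\in\Theta\setminus U$. The retrieved question then has disagreement greater than $r/2$. Since $|u_q(x)|\le\kappa$, (4) gives $A(p_+)-A(p_-)>r/2$. Lemma 1 now gives $g_w(q)\ge r^2/20$. □

### 4.2 Proficiency Estimation

When questions can be reused, or have parallel forms, we maintain a convex region.

> **Algorithm 1: Testing with unknown guessing and slipping**
>
> **Input:** $\delta\in(0,1)$. Set $K_1=\Theta$. For rounds $i=1,2,\dots$:
>
> 1. Let $w$ be uniform on $K_i$, and let $\Lambda_i=\log(4i^2/\delta)$.
> 2. Make $\lceil2\Lambda_i\rceil$ fused retrievals. Keep the question $q$ with the largest $g=g_w(q)$. If $g=0$, stop.
> 3. Ask $q$ a total of $\lceil4\Lambda_i/g\rceil$ times.
> 4. If the fraction of correct answers is at least $\bar p$, set $K_{i+1}=K_i\cap\{u_q\ge-\kappa\}$. Otherwise set $K_{i+1}=K_i\cap\{u_q\le\kappa\}$.
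>
> **Output at any time:** the current region.

Without reuse, the estimate must be updated after a single response. Bayes' rule is unsuitable because guessing destroys log-concavity. For a response $Y\in\{0,1\}$ we use instead the concave score

$$S(\theta)=\eta\Big[(Y-\bar p)\,u_q(\theta)-\frac\Delta2|u_q(\theta)|\Big],\qquad\eta=2^{-14}\frac\Delta V, \tag{5}$$

with $S=0$ if $g_w(q)=0$. After each update we flatten the density slightly, which keeps the estimates diverse.

> **Algorithm 2: Testing without reuse on a calibrated bank**
>
> **Input:** $\varepsilon$. Let $w$ be uniform on $\Theta$. Set $s=0$ and $s^*=\log\max\{1,-(B+4d)/d\}$. While $s<s^*$, with $H=H(w)$:
>
> 1. If $H\le B+d$, ask nothing. Set $w^+=w$ and $\tau=\min\{1,s^*-s\}$.
> 2. Otherwise, make one fused retrieval, ask $q$ once, and remove it from the bank. Set $w^+\propto we^S$ and $\tau=\min\{2^{-19}g_w(q)/(H-B),\ s^*-s\}$.
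> 3. Set $w\propto(w^+)^{\exp(-\tau)}$ and increase $s$ by $\tau$.
>
> **Output:** $K=\{\theta\in\Theta:-\log w(\theta)\le B+59d\}$.

**Time Complexity.** A retrieval evaluates each question at two points. All other computation concerns one explicit log-concave density and the retrieved questions. We assume that samples, moments and $H(w)$ are exact. Polynomial-time approximations are available [17, 18], but we do not analyze their numerical error.

## 5 CHARACTERIZATION OF THE TESTS

### 5.1 Theoretical Analysis: Coverage, Width and Test Length

Recall that $\nu=\min\{d,\log8N\}$ and $\ell=\log(e/\varepsilon)$. In Theorem 1, each retrieval and each administration of a question counts as one step.

**Theorem 1 (Unknown Guessing and Slipping).** *Fix any bank and student as in Section 3.1, and allow questions to be reused. With probability at least $1-\delta$, Algorithm 1 satisfies both of the following.*

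*(a) Every region $K_i$ contains $\theta_0$.*

*(b) For every attainable pair $(L,\varepsilon)$, the current region has width at most $C\varepsilon\sqrt\nu$ after at most*

$$C\,L\,\log(2\ell)\,\log(2d\ell/\delta)$$

*steps.*

*Proof.* Condition on the past at the start of round $i$. Put $H_i=\log\operatorname{vol}K_i$ and

$$\gamma_i=\sup_{(L,\varepsilon)\text{ attainable}}\frac{H_i-B(\varepsilon)}{40L}.$$

Apply Lemma 3 along a sequence of pairs whose values increase to $\gamma_i$. This shows that each retrieval has $g_w(q)\ge\gamma_i$ with conditional probability at least $1/2$. The question kept therefore has $g\ge\gamma_i$, except with probability $2^{-2\Lambda_i}\le e^{-\Lambda_i}$.

If $|u_q(\theta_0)|\le\kappa$, neither cut removes $\theta_0$. If $u_q(\theta_0)>\kappa$, every response has conditional success probability at least $p_+$. The Chernoff bound remains valid for such adapted responses. By Lemma 1, the wrong cut then has probability at most

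$$\exp\big(-\lceil4\Lambda_i/g\rceil\,\mathrm{kl}(\bar p\|p_+)\big)\le e^{-\Lambda_i}.$$

The case $u_q(\theta_0)<-\kappa$ is symmetric. Since $\sum_i2e^{-\Lambda_i}<\delta$, with probability at least $1-\delta$ no round has either kind of failure. This proves (a), and we work on this event from now on.

Fix an attainable $(L,\varepsilon)$. Call round $i$ *open* if $H_i>B+d$. The algorithm does not stop in an open round, because $g\ge\gamma_i>0$.

In open rounds, $d<H_i-B\le d\ell$. By (1), each cut removes at least a third of the volume, so $H_{i+1}\le H_i-2/5$. Hence there are at most $1+\frac52d\ell$ open rounds, and each has $\Lambda_i\le C\log(2d\ell/\delta)$. Comparing the sum with an integral gives

$$\sum_{i\text{ open}}\frac1{H_i-B}\le\frac1d+\frac52\log\ell.$$

Since $g\le1$, an open round takes at most $8\Lambda_i/g\le320L\Lambda_i/(H_i-B)$ steps. Summing gives the stated length. Once the open rounds are over, the width is at most $e^{1+B/d}\le72\varepsilon\sqrt k$. □

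For $d=1$ the regions are intervals and $\nu=1$. Theorem 1 then matches the best attainable interval length within a constant factor, on every unidimensional bank.

**Theorem 2 (Dimension-Free Length without Reuse).** *Let the bank be calibrated, and let $T=\lceil CL\log(2\ell)\rceil\le N$ for a sufficiently large universal $C$. Suppose that $(L,\varepsilon)$ is attainable after deleting any set of fewer than $T$ questions. Then, for every student, with probability at least $4/5$, Algorithm 2 stops after at most $T$ distinct questions and outputs a convex region that contains $\theta_0$ and has width $O(\varepsilon\sqrt\nu)$.*

*Proof.* See Appendix A. □

### 5.2 Relations to Other Methods

*5.2.1 RAT and Query by Committee.* The idea of fusing accurate and diverse estimates to improve the query comes from [22]. Our procedure differs from RAT, and our theorems do not apply to its regularized likelihood or its one-point query. Selection by the disagreement of sampled hypotheses is Query by Committee [8]. The mirror image in (3) is an antithetic variate [11]. Its role here is to make all points of $U$ nearly compatible with one another in Lemma 2. This is why we need no slack in the guessing and slipping bounds.

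*5.2.2 Cutting Planes and Density Updates.* Bertsimas and Vempala [2] used sample averages as approximate centroids, including sample sizes polylogarithmic in the number of constraints. We also need the opposite property, that the average remains spread out, and we combine it with a Fano-type argument.

Repeating a noisy question before cutting is standard [12], and sharp one-dimensional search bounds appear in [9]. Algorithm 2 borrows three ideas: log-concave density updates from robust contextual search [19], the monotonicity argument behind GLMtron [13], and exponential forgetting [14].

## 6 LOWER BOUNDS

We now examine the width loss, the averaging step and the volume criterion.

### 6.1 Effect of the Number of Estimates

Let $\Theta$ be the ball of radius $\sqrt d$, and let the bank be calibrated. An **$m$-estimate test** knows $N$ but not the questions. At each step it either asks a previously retrieved question or submits $m$ points of $3\Theta$.

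The selector returns a question maximizing a score of the $m$ predicted probabilities. The test may choose this score at each step. Ties go to the first question in the bank, and used questions may or may not be excluded. With exact retrieval, both of our algorithms are 2-estimate tests.

**Theorem 3.** *Let $m,T\ge1$, let $D$ divide $d$, and put $\Lambda=\log(40dmT)$. Suppose that*

$$h:=16\sqrt{2\Lambda(m+\Lambda)/D}\le1.$$

*Consider any $m$-estimate test with at most $T$ steps whose output always has width less than $1/4$. There is a noiseless bank with $\log N\le CD\Lambda$ on which $(Cd\log 2d,\ h)$ is attainable, but on which the test covers some student with probability less than $1/2$. Attainability survives the deletion of fewer than $T$ questions.*

*Proof.* See Appendix B. □

The width loss is thus at least $1/(4h)$. If $T$ is polynomial in $d$, $m=d^{o(1)}$ and $D=d^{\Omega(1)}$, this is at least $\nu^{1/2-o(1)}$. So the exponent $1/2$ in Theorems 1 and 2 cannot be improved. The theorem gives no lower bound for banks of polynomial size. Its mechanism resembles the oracle lower bound for computing volume [1].

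### 6.2 Effect of Averaging

**Proposition 1.** *Let $\Theta$ be the same ball, and let the bank contain all noiseless halfspace questions, so that bisection attains $(d,1/2)$. Suppose each query is a pair of distinct points, one of which averages $j$ independent uniform draws from the set consistent with the answers. There is an exact retrieval rule with the following property. For $\theta_0=0$ and $T\le\frac12e^{d/(8ej)}$, the consistent set retains half of the volume of $\Theta$ after $T$ questions, with probability at least $1-e^{-d/2}$.*

*Proof.* Let $x$ be the point of larger norm, and return the question $\mathbf 1\{x\cdot\theta\ge\|x\|^2\}$. It separates the pair perfectly.

Put $R^2=d/(4ej)$. While half of the volume remains, Fact 2 shows that the averaged point has norm below $R$ with probability at most $2(ej)^{d/2}(R/\sqrt d)^d=2^{1-d}$. Otherwise the answer removes a cap at distance at least $R$ from the origin. Such a cap lies in a ball of radius $\sqrt{d-R^2}$, so its relative volume is at most

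$$(1-R^2/d)^{d/2}\le e^{-R^2/2}. \tag{6}$$

Finally, $Te^{-R^2/2}\le1/2$ and $T2^{1-d}\le e^{-d/2}$. □

On this bank, raw draws ($j=1$) need exponentially many questions, and polynomial length requires $j=\Omega(d/\log d)$. Our choice is $k=O(d)$.

### 6.3 Volume versus Mean Squared Error

For $d>1$, a region of small volume may be long in some direction. The next result shows that our retrieval model permits no analogous theorem for mean squared error.

**Proposition 2.** *Let $d\ge2$ and $\Delta,\varepsilon\in(0,1/4]$. There are a convex body, a calibrated bank and an exact retrieval rule with the following properties. Some test has mean squared error at most $\varepsilon^2$ for every student after $O(\Delta^{-2}\log^2(1/\varepsilon))$ questions. Every test that asks at most $d/(12\Delta^2)$ questions, all obtained from $\mathrm{Retrieve}$, has mean squared error at least $1/(2d)$ for some student.*

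*Proof.* Parametrize $\Theta$ by $z\in[-1,1]^d$ through $\theta=(\bar z,\rho z_2,\dots,\rho z_d)$, where $\bar z=\frac1d\sum_iz_i$ and $\rho=\varepsilon/(2\sqrt d)$. The questions have success probabilities $\frac12-\Delta+2\Delta\mathbf 1\{v\ge b\}$, where $v\in\{\bar z,z_1,\dots,z_d\}$ and $b\in\mathbb R$.

Bisect $\bar z$ to accuracy $\varepsilon/2$, using majority votes with total failure probability at most $\varepsilon^2/16$. Estimate the other coordinates of $\theta$ by zero. This gives the first claim.

Two distinct estimates differ in some $z_i$, so retrieval may always return a question about a single $z_i$. Give the $z_i$ independent uniform signs. The posterior remains a product. By Cauchy–Schwarz, each response increases the expected sum of squared posterior means by at most $\Delta^2/(3/16)\le6\Delta^2$. After $T$ questions, the Bayes risk for $\bar z$ is therefore at least $(d-6T\Delta^2)/d^2$. □

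## 7 CONCLUSION

On every monotone single-index bank with reusable questions, two fused estimates and a fixed selection rule compete with the best adaptive test under bounded guessing and slipping. The cost is logarithmic in length and $O(\sqrt{\min\{d,\log8N\}})$ in confidence width. With known curves and an adequate reserve of questions, no reuse is needed and the length ratio does not depend on the dimension. Two questions remain open. One is whether unknown guessing can be handled without reuse. The other is whether the width loss can be made constant for banks of polynomial size.

## A PROOF OF THEOREM 2

The score $S$ is concave. Every density in Algorithm 2 is therefore log-concave and positive on $\Theta$, and the output is convex. Since $w$ integrates to one, the output has volume at most $e^{B+59d}$, and hence width $O(\varepsilon\sqrt\nu)$. If $s^*=0$, the output is $\Theta$ and no question is asked. So assume $s^*>0$.

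### A.1 Flattening

**Lemma 4.** *Let $w$ be a log-concave density with $M=\sup w$, and let $0<\beta\le1$. Then*

$$M^{\beta-1}\le\int w^\beta\le\beta^{-d}M^{\beta-1}.$$

*Consequently, replacing $w$ by $w^\beta/\int w^\beta$ does not decrease $H$. Also, $\mathbb E_w[-\log w]\le H(w)+d$.*

*Proof.* The lower bound follows from $w\le M$, and it implies the claim about $H$. For the upper bound, integrate

$$w((1-\beta)\theta'+\beta\theta)\ge w(\theta')^{1-\beta}w(\theta)^\beta$$

over $\theta$, and let $w(\theta')\to M$. Finally, Jensen's inequality gives $(1-\beta)\mathbb E_w[-\log w]\le\log\int w^\beta$. Divide by $1-\beta$ and let $\beta\uparrow1$. □

### A.2 One Response

**Lemma 5.** *Fix $w$ and a calibrated question $q$. Let $w^+\propto we^S$ and $g=g_w(q)$. Then:*

*(a) $\mathbb E_Y\log w^+(\theta_0)\ge\log w(\theta_0)+2^{-18}g$ for every true proficiency $\theta_0\in\Theta$.*

*(b) $|H(w^+)-H(w)|\le2d$ for either response.*

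*Proof.* Assume $g>0$. Write $u=u_q$, $c_0=2^{-14}$, $\lambda=1/100$ and $Z=\mathbb E_we^S$. We have $\eta V=c_0\Delta$, $\eta\le2c_0$ and $|S|\le\lambda|u|$.

(a) By (1), $\mathbb E_wS\le-\eta\Delta/8$. Also $S^2\le2\eta^2\big((Y-\bar p)^2+\Delta^2/4\big)u^2$. Using $e^S\le1+S+S^2e^{|S|}/2$ and (1) again,

$$\log Z\le-\frac{\eta\Delta}8+44\eta^2\Big((Y-\bar p)^2+\frac{\Delta^2}4\Big).$$

Let $p$ be the true success probability, and put $\xi=|p-\bar p|$ and $u_0=u(\theta_0)$. Then $\mathbb E_Y(Y-\bar p)^2\le V+\xi$ and $\Delta^2\le V$. Therefore

$$\frac1\eta\,\mathbb E_Y\log\frac{w^+(\theta_0)}{w(\theta_0)}\ \ge\ (p-\bar p)u_0-\frac\Delta2|u_0|+\frac\Delta8-55c_0\Delta-88c_0\xi. \tag{7}$$

- If $|u_0|\ge\kappa$, monotonicity gives $(p-\bar p)u_0=\xi|u_0|$ and $\xi\ge\Delta$. The first two terms of (7) sum to at least $\kappa\xi/2\ge88c_0\xi$.
- If $|u_0|<\kappa$, calibration gives $p\in[p_-,p_+]$, so $\xi\le\Delta$. The right side of (7) is at least $\Delta(\frac18-\frac32\kappa-143c_0)$.

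In both cases the right side is at least $\Delta/16$, and $\eta\Delta/16=2^{-18}g$.

(b) We have $-\lambda\le\mathbb E_wS\le0$ and $e^{-\lambda}\le Z\le e^{22\lambda^2}$. By Lemma 4,

$$H(w^+)\le\mathbb E_w[-\log w^+]\le H(w)+d+\lambda+22\lambda^2\le H(w)+2d.$$

For the other direction, let $M=\sup w$. Fix $\theta$, and choose $v=\pm u$ so that $v(\theta)=|u(\theta)|$. Log-concavity gives

$$w\Big(\frac{\theta+y}2\Big)\ge\sqrt{w(\theta)w(y)}\ge w(y)\sqrt{w(\theta)/M}.$$

By (2), a change of variables and Jensen's inequality,

$$e^{22\lambda^2}\ge\mathbb E_we^{\lambda v}=2^{-d}\int w\Big(\frac{\theta+y}2\Big)e^{\lambda(v(\theta)+v(y))/2}\,dy\ge2^{-d}\sqrt{w(\theta)e^{\lambda|u(\theta)|}/M}.$$

Hence $\sup w^+\le4^de^{44\lambda^2+\lambda}M\le e^{2d}M$. □

### A.3 Coverage

Put $B'=B+4d$. Within a round, let $X$, $X^+$ and $X'$ be the negative log-density at $\theta_0$ at the start, before flattening, and at the end, respectively. Let $\beta=e^{-\tau}$. Since $\tau\le1$, we have $\tau\le2(1-\beta)$. Lemma 4 then gives

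$$X'\le\beta X^++(1-\beta)\big(H(w^+)+2d\big).$$

Equivalently,

$$e^\tau(X'-B')\le X^+-B'+(e^\tau-1)\big(H(w^+)-B-2d\big). \tag{8}$$

In a round with no question, $X^+=X$ and the last term of (8) is nonpositive. In a round with a question, Lemma 5(b) bounds that term by $2\tau(H-B)\le2^{-18}g$. Lemma 5(a) cancels this in conditional expectation. Thus $e^s(X-B')$ is a supermartingale.

Next, $H\ge B-d$ at all times. This holds initially, since $H=0>B$. Questions are asked only when $H>B+d$, a response lowers $H$ by at most $2d$, and flattening does not lower it. Since $X\ge H$, we get $X-B'\ge-5d$. Therefore

$$W=e^s(X-B')+5de^{s^*}$$

is a nonnegative supermartingale. Its initial value is $-B'+5de^{s^*}=6de^{s^*}$.

If the algorithm stops with $\theta_0\notin K$, then $s=s^*$ and $X-B'>55d$, so $W>60de^{s^*}$. By Ville's maximal inequality, this has probability at most $1/10$.

### A.4 Test Length

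We have $s^*\le\log\ell$, and at most $\lceil s^*\rceil$ rounds ask no question. Before each of the first $T$ questions, $(L,\varepsilon)$ is attainable on the remaining bank. By Lemma 3, each such round has conditional probability at least $1/2$ of being *successful*, meaning that

$$\tau\ge\min\{2^{-25}/L,\ s^*-s\}.$$

After $n_0=\lceil2^{25}Ls^*\rceil$ successes the algorithm has stopped. Count trials after stopping as successes, and choose $C$ so that $T\ge4n_0+20$. By the Azuma–Hoeffding inequality, the probability of fewer than $T/4$ successes in $T$ trials is at most $e^{-T/8}<1/10$. Together with Section A.3, this proves the theorem. □

## B PROOF OF THEOREM 3

Put $R=\sqrt{2\Lambda}$, $\rho=2\sqrt{(m+\Lambda)/D}$ and $\zeta=e^{-\Lambda}$. Then $h=8R\rho\ge1/\sqrt d$. Split the coordinates into blocks of size $D$.

### B.1 The Bank

*Useful questions.* Choose a Haar-random orthonormal basis in each block, giving vectors $u_1,\dots,u_d$. Independently, choose $\omega$ uniformly from $[1/4,3/4]$. Include the questions

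$$\mathbf 1\{u_i\cdot\theta\ge(j+\omega)h\},\qquad 1\le i\le d,\quad j\in\mathbb Z,\quad |j|\le\lceil\sqrt d/h\rceil+1.$$

Their thresholds have absolute value between $h/4$ and $4\sqrt d$. Binary search in each direction locates $\theta$ in a cube of side $h$ using $O(d\log2d)$ questions. Since $\Theta\supset[-1,1]^d$, this cube has width at most $h$.

*Decoys.* In each block, fix a maximal $\zeta h/(12\sqrt d)$-separated set of nonzero vectors of norm at most $\rho$. It has at most $(1+3\sqrt d/\zeta)^D$ points. Include $\mathbf 1\{v\cdot\theta\ge b\}$ for every such vector $v$ and every $b\in(\zeta h/4)\mathbb Z$ with $h/8\le|b|\le5\sqrt d$. Every decoy's hyperplane is at distance at least $R$ from the origin.

List the decoys first, and include $T$ copies of every question. Then $N$ is deterministic, $\log N\le CD\Lambda$, and the attainability claims hold.

### B.2 The Test Sees Only Decoys

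Fix the test's internal randomness. Define the *reference run* by allowing the selector only decoys and answering as $\theta=0$ would. Its queries, questions and output $K$ do not depend on the $u_i$ or on $\omega$. Now draw $\theta_0$ uniformly from $\Theta$, independently of the bank. We exclude three events.

1. *Some question of the reference run is answered differently by $\theta_0$ and $0$.* By (6), this has probability at most $Te^{-\Lambda}\le1/40$.

2. *For some query and some $i$, $\|Pu_i\|>\rho$.* Here $P$ projects onto the span of the query points restricted to the block of $u_i$, so its rank is at most $m$. Write a standard Gaussian vector in that block as an independent radius times $u_i$. Jensen's inequality gives
$$\mathbb Ee^{D\|Pu_i\|^2/4}\le\mathbb Ee^{\chi_m^2/4}=2^{m/2}.$$
By Markov's inequality and a union bound, the event has probability at most $dTe^{-\Lambda}\le1/40$.

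3. *For some query point $x$ and some $i$, $u_i\cdot x$ is within $\zeta h$ of $(\mathbb Z+\omega)h$.* This has probability at most $4\zeta dmT=1/10$.

Suppose none of these occurs. Take any query of the reference run and any useful question. Round $Pu_i$ to a decoy vector, and round the threshold to a decoy threshold. At every query point $x$ we have $u_i\cdot x=Pu_i\cdot x$ and $\|x\|\le3\sqrt d$. The two roundings therefore change the margin at $x$ by at most $\zeta h/2$. Since event 3 is excluded, this decoy makes exactly the same $m$ predictions as the useful question. A copy of it is still available and comes earlier in the bank, so the useful question is not selected.

By induction, the real run coincides with the reference run. Its coverage probability is thus at most

$$\frac1{40}+\frac1{40}+\frac1{10}+\frac{\operatorname{vol}K}{\operatorname{vol}\Theta}<\frac3{20}+\frac14<\frac12.$$

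Averaging over the test's randomness, some fixed bank and some fixed $\theta_0$ have coverage less than $1/2$. □
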